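\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distribution-free rates for nearest neighbor regression and lossless feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tests of Gy\"orfi, Linder and Walk for lossless feature selection rest on a modified Lipschitz condition, which ties the regression function $m$ to the distribution of the features. We ask what remains of this condition when the distribution is removed from it. For which $m$ on $[0,1]^d$ does the $k$-nearest-neighbor estimate have error $O(n^{-1/(d+2)})$ under every feature distribution? For continuous $m$ and the $L_q$ error with $1\le q<d$, we prove that this happens if and only if $\nabla m\in L_d$ and $m$ has $O(\eps^{-d})$ disjoint hills and pits of height more than $\eps$. Neither condition implies the other. If a proper subset of the features is lossless, the topological condition drops out, and each irrelevant feature costs exactly one degree of integrability of the gradient. An unbounded irrelevant feature can even make the regression test of Gy\"orfi, Linder and Walk inconsistent. We give an example, and a modified test that is consistent for bounded labels.
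\end{abstract}

\section{Introduction}

This paper concerns the smoothness that nearest neighbor methods need when nothing is known about the distribution of the features.

Let $X$ be a feature vector in $\R^d$ with distribution $\mu$, let $Y$ be a label, and put $m(x)=\EXP[Y\mid X=x]$. For $S\subset\{1,\dots,d\}$, the subvector $\widehat X=X_S$ is called lossless if the minimum risk $L^*(S)$ based on $\widehat X$ equals the minimum risk $L^*$ based on $X$. Gy\"orfi, Linder and Walk \cite{GLW} test this hypothesis with $k$-nearest-neighbor ($k$-NN) statistics. They control the bias by the modified Lipschitz condition
\begin{equation}\label{ML}
|m(x)-m(z)|\le C^*\,\nu\big(B(x,\|x-z\|)\big)^{1/d},
\end{equation}
where $B(x,r)$ is the closed Euclidean ball and $\nu$ is the feature distribution.

Their problem involves two feature distributions at once. The condition is imposed on the regression function $\widehat m$ of $Y$ on $\widehat X$, with $\nu$ the distribution of $\widehat X$. In the regression proof it is then also applied to an estimate computed from $X$. One is led to ask whether such a condition can be carried from one distribution to another. More fundamentally, which regression functions have the usual $k$-NN rate under \emph{all} feature distributions, and what do irrelevant features do to this class?

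Earlier work gives sufficient conditions. For Lipschitz $m$ and bounded $X$, the root mean squared error is $O(n^{-1/(d+2)})$ when $d\ge2$, see Kulkarni and Posner \cite{KP}, Gy\"orfi et al.\ \cite{GKKW}, and Biau and Devroye \cite{BD}. This rate is minimax optimal (Stone \cite{St}). Kohler et al.\ \cite{KKW} replaced boundedness by a moment condition. Conditions of the type \eqref{ML} are due to Chaudhuri and Dasgupta \cite{CD} and D\"oring et al.\ \cite{DGW}, and were recently used in metric spaces by Gy\"orfi et al.\ \cite{GPWW}, always with $\nu=\mu$. In the language of Kerkyacharian and Picard \cite{KePi}, we are asking for the distribution-free maxiset of the $k$-NN estimate.

The answer has an analytic part and a topological part: $m$ must belong to the Sobolev space $W^{1,d}$, and it must not have too many hills and pits. The main step is an inequality that serves as a substitute for Morrey's inequality at the critical exponent $d$, where the latter fails. It shows that hills and pits account for all of the failure.

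Several related notions occur in analysis. With $\nu$ unrelated to any data, \eqref{ML} is a form of the Rad\'o--Reichelderfer condition. Its connection with oscillations on disjoint balls was studied by Mal\'y \cite{Ma} and Cs\"ornyei \cite{Cs}, and Kauhanen et al.\ \cite{KKM} derived it from $\nabla m$ lying in the Lorentz space $L^{d,1}$. Our class is strictly larger than the class of functions that satisfy \eqref{ML} for some $\nu$. Counts of hills belong to topological persistence. They were bounded for Lipschitz functions by Cohen-Steiner et al.\ \cite{CEHM}, and by supercritical Sobolev norms by Buhovsky et al.\ \cite{Bu}. Our inequality goes in the other direction, bounding oscillations in terms of the count.

Section~\ref{sec-rate} contains the characterization (Theorem~\ref{main}) and the inequality behind it (Lemma~\ref{key}). Section~\ref{sec-loss} treats regression functions with a lossless feature set (Theorem~\ref{null}) and the consequences for the tests (Theorem~\ref{tests}). All proofs are in Section~\ref{sec-proofs}.

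\section{Distribution-free rates for nearest neighbor regression}
\label{sec-rate}

Let $m$ be a bounded Borel function on a Borel set $A\subset\R^d$. The main case is $A=Q=[0,1]^d$. A \emph{design} is an arbitrary probability measure $\mu$ on $A$. Let $X$ have distribution $\mu$ and let $Y=m(X)+Z$, where $Z$ is standard normal and independent of $X$. Order $n$ independent copies of $(X,Y)$ by the distance of their features from $x$, breaking ties by index, and put
\[
m_n(x)=\frac1k\sum_{j=1}^kY_{(n,j)}(x),\qquad
\bar m_n(x)=\frac1k\sum_{j=1}^km(X_{(n,j)}(x)).
\]
For a fixed $1\le q<\infty$, the error and the approximation error are
\[
e_{n,k}(\mu)=\big(\EXP|m_n(X)-m(X)|^q\big)^{1/q},\quad
b_{n,k}(\mu)=\big(\EXP|\bar m_n(X)-m(X)|^q\big)^{1/q}.
\]
The difference $m_n(X)-\bar m_n(X)$ is $N(0,1/k)$ and independent of the features. With $c_q=(\EXP|Z|^q)^{1/q}$, convexity and symmetry therefore give
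\begin{equation}\label{eb}
\max\{b_{n,k}(\mu),\,c_qk^{-1/2}\}\le e_{n,k}(\mu)\le b_{n,k}(\mu)+c_qk^{-1/2}.
\end{equation}
Normality is used only here. For $q=2$, any centered noise with constant positive conditional variance would do.

\begin{definition}
The function $m$ admits the exponent $p>0$ if there are integers $1\le k_n\le n$ such that
\[
e_{n,k_n}(\mu)=O\big(n^{-1/(p+2)}\big)\quad\text{for every design }\mu .
\]
The implied constant may depend on $\mu$.
\end{definition}

\begin{definition}
Let $m$ be continuous on $Q$ and let $t\ge\min m$. A connected component $G$ of $\{x\in Q:m(x)>t\}$ is a hill at level $t$, and its height is $\sup_Gm-t$. A pit is a hill of $-m$. Let $H(\eps)$ be the largest number of pairwise disjoint hills of height more than $\eps$, at any levels, plus the corresponding number for pits.
\end{definition}

We write $\|\nabla m\|_d^d=\int_Q\|\nabla m(x)\|^d\,dx$ for the weak gradient, with the value $\infty$ if $m\notin W^{1,d}(Q)$. Our main result is the following.

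\begin{theorem}\label{main}
Let $d\ge2$ and $1\le q<d$, and let $m$ be continuous on $Q$.
\begin{itemize}
\item[\rm(a)] The function $m$ admits the exponent $d$ if and only if
\[
m\in W^{1,d}(Q)\qquad\text{and}\qquad H(\eps)=O(\eps^{-d})\quad\text{as }\eps\to0 .
\]
In that case $k_n=\lceil n^{2/(d+2)}\rceil$ gives the rate uniformly in $\mu$. Moreover, up to factors depending only on $d$ and $q$,
\begin{equation}\label{equiv}
\sup_\mu\ \sup_{1\le k\le n<\infty}\Big(\frac nk\Big)^{1/d}b_{n,k}(\mu)
\asymp\|\nabla m\|_d+\sup_{\eps>0}\eps H(\eps)^{1/d}.
\end{equation}
\item[\rm(b)] If $m\in W^{1,d}(Q)$ and $p>d$, then $m$ admits the exponent $p$ if and only if $H(\eps)=O(\eps^{-p})$.
\item[\rm(c)] Only constant functions admit an exponent $p<d$.
\end{itemize}
All of this remains true if only designs with a density are allowed.
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] If $m$ is nondecreasing in every coordinate, then $H\le2$, so $W^{1,d}$ is the exact condition. The function $\sqrt{x^{(1)}}$ fails it.

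\item[(ii)] For $d\ge2$, truncated logarithms give continuous radially decreasing bumps of any height, with arbitrarily small support and arbitrarily small $\|\nabla\cdot\|_d$. Add disjointly supported bumps with heights $j^{-1/p}$ and gradient norms at most $2^{-j}$, $j\ge1$. The sum is continuous, lies in $W^{1,d}$, and has $H(\eps)\asymp\eps^{-p}$. For $p>d$ it does not admit the exponent $d$. For $p=d$ it does, although it satisfies \eqref{ML} for no probability measure $\nu$, because $\sum 1/j=\infty$.

\item[(iii)] The class in (a) is invariant under bi-Lipschitz homeomorphisms of $Q$, since both conditions are. Such maps do not preserve nearest neighbors.

\item[(iv)] The theorem covers the $L_1$ error for $d\ge2$ and the mean squared error for $d\ge3$. For $q=d$ our proof still shows that the two conditions are necessary, but we do not claim that they are sufficient. Theorem~\ref{null} includes $q=d$.
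\end{itemize}

The link between the rate and the two conditions is a packing number. A \emph{packing} is a finite list of pairs $(x_i,z_i)\in A^2$, $x_i\ne z_i$, for which the balls $B(x_i,\|x_i-z_i\|)$ are pairwise disjoint. Its \emph{increments} are the numbers $|m(x_i)-m(z_i)|$. Let $N(\eps)$ be the supremum of the sizes of packings whose increments all exceed $\eps$. For $q<p$ we will see that $m$ admits the exponent $p$ exactly when $N(\eps)=O(\eps^{-p})$. The main work lies in the next lemma, which is proved in Section~\ref{sec-main}.

\begin{lemma}\label{key}
Let $d\ge2$ and let $m$ be continuous on $Q$. With a constant $C$ depending only on $d$, for all $\eps>0$,
\begin{align}
H(\eps)&\le2N(\eps),\label{k1}\\
\|\nabla m\|_d^d&\le C\sup_{t>0}t^dN(t),\label{k2}\\
N(C\eps)&\le C\Big(\eps^{-d}\|\nabla m\|_d^d+\sum_{l=1}^\infty H(l\eps)\Big).\label{k3}
\end{align}
\end{lemma}

For a function without local extrema, the oscillation on a ball is controlled by the oscillation on a surrounding sphere. This is a classical argument of Lebesgue and of Gehring \cite{Ge}. In our setting a single narrow hill may be surrounded by arbitrarily many of the spheres, at different scales. The proof of \eqref{k3} shows that the total number of balls for which the argument fails is nevertheless linear in the number of obstructions.

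\section{Distribution-free rates and lossless feature selection}
\label{sec-loss}

Fix $S$ with $1\le d'=|S|<d$. In regression, $X_S$ is lossless exactly when $m(X)=\widehat m(X_S)$ almost surely. We therefore consider functions $m(x)=\widehat m(x_S)$, while $m_n$ continues to use all $d$ features. In this case the modified Lipschitz condition, with a free choice of the measure, is necessary as well as sufficient.

\begin{theorem}\label{null}
Let $\widehat m$ be a bounded Borel function on $[0,1]^{d'}$, let $m(x)=\widehat m(x_S)$ on $Q$, and let $1\le q\le d$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The function $m$ admits the exponent $d$.
\item[\rm(b)] The function $\widehat m$ is continuous and belongs to $W^{1,d}([0,1]^{d'})$.
\item[\rm(c)] The function $m$ satisfies \eqref{ML} on $Q$ for some $C^*$ and some probability measure $\nu$.
\end{itemize}
\end{theorem}

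The integrability exponent in (b) is the total number of features, relevant or not. For example, $\widehat m(u)=u^\gamma$ with $0<\gamma<1$ satisfies \eqref{ML} in dimension one, where $\nu$ has distribution function $u^\gamma$. After $d-1$ irrelevant features are added, it admits the exponent $d$ if and only if $d<1/(1-\gamma)$. If one irrelevant feature ranges over $\R$, then every nonconstant $\widehat m$ gives $N(\eps)=\infty$ for small $\eps$, and no exponent is admitted, by Lemma~\ref{pack}(c) below.

We now turn to the tests. Let $(X,Y)$ have an arbitrary distribution on $\R^d\times\R$ with $Y$ bounded, and suppose that distance ties have probability zero for both $X$ and $\widehat X$. Let $\widehat m_n$ be the $k$-NN estimate based on the selected features, and let $(X_i',Y_i')$, $i\le n$, be a second, independent sample. The statistics of \cite{GLW} are
\begin{align*}
T_n^{\rm cl}&=\frac1n\sum_{i=1}^n\big(Y_i'\sgn m_n(X_i')-|\widehat m_n(\widehat X_i')|\big),& k&=\lfloor\sqrt{\log n}\rfloor,\\
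T_n^{\rm reg}&=\frac1n\sum_{i=1}^n\big(Y_i'm_n(X_i')-\widehat m_n(\widehat X_i')^2\big),& k&=\lfloor\log n\rfloor.
\end{align*}
The first is for $\pm1$-valued labels and the null hypothesis $\EXP|m(X)|=\EXP|\widehat m(\widehat X)|$. The second is for the null hypothesis $\EXP[m(X)^2]=\EXP[\widehat m(\widehat X)^2]$. Each test rejects when its statistic exceeds $a_n=\log n/\sqrt n$. For regression we also consider
\[
T_n^\circ=\frac1n\sum_{i=1}^n\big(2Y_i'm_n(X_i')-m_n(X_i')^2-\widehat m_n(\widehat X_i')^2\big),\qquad k=\lfloor\log n\rfloor .
\]

\begin{theorem}\label{tests}
\mbox{}
\begin{itemize}
\item[\rm(a)] Suppose that $\EXP[(Y-\widehat m(\widehat X))^2]>0$, and that $\widehat m$, on a Borel set carrying $\widehat X$, satisfies $N(\eps)=O(\eps^{-p})$ for some $p<\infty$. Under the respective null hypotheses, the tests based on $T_n^{\rm cl}$ and $T_n^\circ$ reject with probability at most $n^{-1+o(1)}$. Under the regression alternative, $\PROB\{T_n^\circ>a_n\}\to1$ without these two conditions.
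\item[\rm(b)] Let $d=2$ and $S=\{1\}$. There is a distribution satisfying the regression null hypothesis for which
\[
\limsup_{n\to\infty}\PROB\{T_n^{\rm reg}>a_n\}=1 .
\]
Here $X^{(1)}$ is uniform on $[0,1]$, $X^{(2)}$ is independent of it and has a density, $\widehat m$ is Lipschitz and satisfies the modified Lipschitz condition for the law of $X^{(1)}$, and $Y-m(X)$ is a random sign independent of $X$.
\end{itemize}
\end{theorem}

The smoothness condition in (a) holds if $\widehat m$ satisfies \eqref{ML} for any probability measure. By \eqref{k3}, it also holds for a continuous $\widehat m\in W^{1,d'}([0,1]^{d'})$, $d'\ge2$, whose count $H$ grows polynomially. The example in (b) meets all assumptions of \cite[Theorem 2(b)]{GLW}, as stated in the arXiv version. That statement thus needs either a condition involving the neglected features or a modified statistic such as $T_n^\circ$.

\section{Proofs}
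\label{sec-proofs}

\subsection{Some packing and variance inequalities}

Let $V_q(M)$ be the supremum of the sum of the $q$th powers of the increments, over packings with at most $M$ pairs. If $N(\eps)\le(K/\eps)^p$ for all $\eps>0$, then the $j$th largest increment of any packing is at most $Kj^{-1/p}$. Hence
\begin{equation}\label{V}
V_q(M)\le\frac p{p-q}\,K^qM^{1-q/p}\qquad(q<p).
\end{equation}
Since $N$ is nonincreasing and vanishes for large $\eps$, such a $K$ exists whenever $N(\eps)=O(\eps^{-p})$.

Put $R_j=\|X-X_{(n,j)}(X)\|$ and
\[
w(x,r)=\sup\{|m(z)-m(x)|:z\in A\cap B(x,r)\}.
\]
This function is universally measurable and nondecreasing in $r$.

\begin{lemma}\label{pack}
Let $d\ge1$, $q\ge1$ and $1\le k\le n$.
\begin{itemize}
\item[\rm(a)] For every design $\mu$, with $M=\lfloor n/k\rfloor+1$,
\[
b_{n,k}(\mu)^q\le\frac1k\sum_{j=1}^k\EXP\,w(X,R_j)^q\le5^d\,\frac{V_q(M)}M .
\]
\item[\rm(b)] If $N(\eps)\ge6n/k$, then for every design $\mu_0$ and every $0<\delta\le1$ there is a design $\mu_1$ with
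\[
b_{n,k}\big((1-\delta)\mu_0+\delta\mu_1\big)\ge\delta^2\eps/48 .
\]
\item[\rm(c)] If $m$ admits the exponent $p$, then $N(\eps)=O(\eps^{-p})$.
\end{itemize}
For continuous $m$ on $Q$, parts {\rm(b)} and {\rm(c)} also hold within the class of designs with a density.
\end{lemma}

Part (a) combines the splitting and exchangeability arguments used for nearest neighbor distances in \cite{GKKW,BD} with a coloring argument from the theory of the Besicovitch covering theorem, see F\"uredi and Loeb \cite{FL}.

\begin{proof}
(a) The first inequality is Jensen's. Take $k$ disjoint blocks of $M-1$ sample points. The $j$th smallest of the distances from $X$ to the blocks is at least $R_j$. By exchangeability, the middle expression is therefore at most
\[
\frac1M\,\EXP\sum_{i=1}^Mw(X_i,r_i)^q,\qquad r_i=\min_{l\ne i}\|X_l-X_i\|,
\]
where $X_1,\dots,X_M$ are independent with law $\mu$. Terms with $r_i=0$ vanish. It suffices to divide the other balls $B(X_i,r_i)$ into $5^d$ families of disjoint balls, since each family contributes at most $V_q(M)$. Greedy coloring in order of decreasing radius does this, provided each ball meets fewer than $5^d$ other balls of at least its own radius.

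To check this, normalize the ball to $B(0,1)$, and let $B(X_l,r_l)$ be another ball that meets it, with $r_l\ge1$. Put $y_l=X_l$ if $\|X_l\|\le2$, and $y_l=2X_l/\|X_l\|$ otherwise. Then $1\le\|y_l\|\le2$ and $\|y_l-X_l\|\le r_l-1$. Consider two such balls, with $t=\|X_h\|\le\|X_l\|$. If $t\le2$, then
\[
\|y_l-y_h\|\ge\|X_l-X_h\|-(r_l-1)\ge1.
\]
If $t>2$, then
\[
\|X_l\|-1\le r_l\le\|X_l-X_h\|\le\|X_l\|-t+\tfrac t2\|y_l-y_h\|,
\]
and again $\|y_l-y_h\|\ge1$. So the origin and the points $y_l$ form a $1$-separated subset of $B(0,2)$. By comparison of volumes, it has at most $5^d$ elements.

(b) We may take $q=1$. Put $M=\lceil2n/k\rceil\le3n/k$. From a packing of $2M$ pairs with increments above $\eps$, keep $M$ pairs whose balls $B_i$ satisfy $\mu_0(B_i)\le1/M$. Choose $y_i\in\{x_i,z_i\}$ independently and uniformly at random. Let $\mu_1$ be the average of the $2M$ point masses at $x_1,y_1,\dots,x_M,y_M$, and put $\mu=(1-\delta)\mu_0+\delta\mu_1$. Then $\mu(B_i)\le1/M$.

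Generate each sample point by first drawing its mixture component. Let $J_i$ be the number of points drawn from the component at $y_i$, and let $E_i$ be the event that $B_i$ contains at most $k$ sample points. Markov's inequality, applied to the other $n-1$ points, gives
\[
\EXP[J_i\IND_{E_i}]\ge\frac{n\delta}{2M}\Big(1-\frac n{Mk}\Big)\ge\frac{k\delta}{12}.
\]
On $E_i$, switching $y_i$ between its two values does not change the set of indices of the $k$ neighbors of $x_i$. It changes $\bar m_n(x_i)$ by at least $J_i\eps/k$. Averaged over these two values, $\EXP|\bar m_n(x_i)-m(x_i)|$ is thus at least $\delta\eps/24$. Each $x_i$ has mass at least $\delta/(2M)$, so the average of $b_{n,k}(\mu)$ is at least $\delta^2\eps/48$.

For continuous $m$ on $Q$, begin by enlarging the $2M$ balls slightly, keeping them disjoint. Replace the point masses at $x_i$ and $z_i$ by uniform distributions on relative neighborhoods $U_i$ and $W_i$. Take these so small that $m(U_i)$ and $m(W_i)$ lie in intervals more than $\eps$ apart, and that $B(x,\|x-y\|)\subset B_i$ for $x\in U_i$ and $y\in U_i\cup W_i$. On $E_i$, the neighbors of any $x\in U_i$ are the $J_i$ switched points and the $k-J_i$ nearest other points. The same calculation applies.

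(c) By \eqref{eb}, $k_n\ge cn^{2/(p+2)}$ for some $c>0$. The designs form a complete metric space under total variation, as do the designs with a density. Each $b_{n,k}$ is continuous on this space, because $m$ is bounded. The closed sets
\[
\{\mu: b_{n,k_n}(\mu)\le jn^{-1/(p+2)}\text{ for all }n\},\qquad j=1,2,\dots,
\]
cover the space. By Baire's theorem, one of them contains $(1-\delta)\mu_0+\delta\mu_1$ for some $\mu_0$, some $\delta>0$, and all $\mu_1$. For $\eps_n=49j\delta^{-2}n^{-1/(p+2)}$, part (b) gives
\[
N(\eps_n)<6n/k_n=O(\eps_n^{-p}).
\]
Since $N$ is monotone and $\eps_{n+1}/\eps_n\to1$, the claim follows.
\end{proof}

If \eqref{ML} holds for a probability measure $\nu$, then $V_d(M)\le(C^*)^d$. Lemma~\ref{pack}(a) with $q=d$ shows that the condition can indeed be carried to every other design on the same space:
\begin{equation}\label{transfer}
\sup_\mu b_{n,k}(\mu)\le5C^*(k/n)^{1/d}\qquad(1\le q\le d).
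\end{equation}

The next bound follows the argument of \cite[Lemma 2]{GLW}.

\begin{lemma}\label{var}
Suppose that ties have probability zero and that $h$ is measurable with $|h|\le1$. Then $T=\frac1n\sum_ih(Y_i',m_n(X_i'))$ satisfies $\Var T\le Ck^2/n$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Given the first sample, the variance is at most $1/n$. Let $G$ be the set of points having $X_1$ among their $k$ neighbors, and let $G'$ be the same set after $(X_1,Y_1)$ is replaced by an independent copy. The replacement changes the conditional mean of $T$ by at most $2\mu(G)+2\mu(G')$. By the Efron--Stein inequality, this conditional mean has variance at most $8n\EXP[\mu(G)^2]$.

If two further points $X_{n+1},X_{n+2}$ fall in $G$, then $X_1$ is among the $k+1$ neighbors of each of them within the enlarged sample. At most $\gamma_d(k+1)$ sample points have this property, with $\gamma_d$ depending only on $d$ \cite[Corollary 6.1]{GKKW}. Exchangeability gives $\EXP[\mu(G)^2]\le\gamma_d^2(k+1)^2/(n(n+1))$.
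\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\label{sec-main}

In the next two proofs, $C$ denotes constants that depend only on $d$. Given a finite set $P\subset\R^d$, call a ball $B=B(x,r)$ \emph{crowded} if there are $u,v\in P\cap B(x,10r)$, possibly equal, such that
\[
\dist(u,B)\le\|u-v\|.
\]

\begin{lemma}\label{crowd}
A family of pairwise disjoint crowded balls has at most $C|P|$ members.
\end{lemma}

\begin{proof}
We use the well-separated pair decomposition of Callahan and Kosaraju \cite{CK} in the following form. There are at most $C|P|$ ordered pairs $(u_l,v_l)$, with $s_l=\|u_l-v_l\|>0$, such that any two distinct $u,v\in P$ satisfy $\|u-u_l\|\le s_l/4$ and $\|v-v_l\|\le s_l/4$ for some $l$.

At most $|P|$ of the balls meet $P$. Any other crowded ball $B(x,r)$ has witnesses $u\ne v$, and we assign it to a corresponding $l$. Since $s_l/2\le\|u-v\|\le3s_l/2$, we have $r\ge s_l/40$ and $\dist(u_l,B(x,r))\le7s_l/4$. Thus $B(x,r)$ contains a ball of radius $s_l/40$ lying in $B(u_l,2s_l)$. At most $80^d$ disjoint balls can be assigned to one $l$.
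\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
For \eqref{k1}, let $G$ be a hill at level $t$ of height more than $\eps$. Choose $x\in G$ and $t'$ with $t<t'<m(x)-\eps$. Let $z$ be a point of $\{m\le t'\}$ nearest to $x$. On the convex set $Q\cap B(x,\|x-z\|)$ we have $m\ge t'$, so this set lies in $G$. If two balls with centers in $Q$ meet, then they meet on the segment between the centers, hence in $Q$. Disjoint hills therefore give a packing with increments above $\eps$. The same is true of pits.

For \eqref{k2} we use mollification, as in the characterizations of Sobolev spaces described by Brezis \cite{Br}. Suppose that $K^d=\sup_tt^dN(t)$ is finite. Let $g$ be the convolution of $m$ with a smooth probability density supported in $B(0,h)$, considered on $Q_h=(h,1-h)^d$. It is an average of translates of $m$. By \eqref{V}, the increments of $g$ on any packing of $M$ pairs in $Q_h$ have sum at most $2KM^{1-1/d}$.

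Let $F$ be a compact subset of $\{x\in Q_h:\nabla g(x)\ne0\}$. For $x\in F$ put $r_x=\eta/\|\nabla g(x)\|$. If $\eta$ is small, then $B(x,3r_x)\subset Q_h$ for all $x\in F$, and on this ball $\nabla g$ differs from $\nabla g(x)$ by at most $\|\nabla g(x)\|/2$. Moving from $x$ a distance $r_x$ in the direction of $\nabla g(x)$ therefore increases $g$ by at least $\eta/2$. By compactness and Vitali's lemma, there are finitely many disjoint balls $B(x,r_x)$, say $M$, whose threefold enlargements cover $F$. Consequently
\begin{equation}\label{vit}
M\eta/2\le2KM^{1-1/d}\qquad\text{and}\qquad\int_F\|\nabla g\|^d\le CM\eta^d .
\end{equation}
The first inequality says that $M\eta^d\le(4K)^d$. Hence $\int_{Q_h}\|\nabla g\|^d\le CK^d$. Letting $h\to0$ and using weak compactness in $L_d$, we obtain \eqref{k2}.

It remains to prove \eqref{k3}, and we may assume that its right side is finite. Extend $m$ by repeated reflection to $Q'=[-L,L]^d$, where $L=\lceil11\sqrt d\rceil$. The extension is continuous and belongs to $W^{1,d}(Q')$. The measure $\lambda(dx)=\|\nabla m(x)\|^d\,dx$ on $Q'$ has total mass $(2L)^d\|\nabla m\|_d^d$. Fix a packing in $Q$. Each of its balls $B(x,r)$ satisfies $B(x,10r)\subset Q'$. We construct a set $P=P_1\cup P_2$ such that every ball of the packing with a large increment is crowded.

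\emph{Step 1: marking the hills and pits.}
Call a hill \emph{marked} if its height exceeds $\eps$ and its level is $\min m+j\eps$ for an integer $j\ge0$. Define marked pits in the same way for $-m$. If two different marked hills meet, then they are nested and their heights differ by at least $\eps$. So the marked hills with height in $(l\eps,(l+1)\eps]$ are disjoint. It follows that $Q$ has at most $\sum_lH(l\eps)$ marked hills and pits.

Each marked hill or pit of $Q'$ contains a reflected copy of a marked hill or pit of $Q$ at the same level. Thus $Q'$ has at most $(2L)^d$ times as many. For each of them, put into $P_1$ two points of its closure that realize its diameter. Then
\[
|P_1|\le C\sum_{l\ge1}H(l\eps).
\]

\emph{Step 2: marking the gradient.}
For each ball $B(x,r)$ of the packing, consider the two shells
\[
\{y:2r\le\|y-x\|\le3r\},\qquad\{y:8r\le\|y-x\|\le9r\}.
\]
Cover each shell by at most $C$ balls of radius $r$ centered in it. Call a covering ball \emph{heavy} if its $\lambda$-measure exceeds $\eps^d$.

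Select a smallest heavy ball $B(y,\rho)$, and put into $P_2$ a $\rho$-net of $B(y,2\rho)$ with at most $5^d$ points. Discard all heavy balls that meet $B(y,\rho)$, and repeat. A discarded ball contains a ball of radius $\rho$ centered in $B(y,2\rho)$, and hence a point of the net. So every heavy ball meets $P_2$. The selected balls are disjoint, which gives
\[
|P_2|\le C\eps^{-d}\|\nabla m\|_d^d .
\]

\emph{Step 3: a sphere with small oscillation.}
Let $B=B(x,r)$ be a ball of the packing that is not crowded. If $P$ misses $B(x,4r)$, then no ball covering the inner shell is heavy. Otherwise take $u\in P\cap B(x,4r)$. Every $v\in P\cap B(x,10r)$ satisfies $\|u-v\|<\dist(u,B)\le3r$, so $\|v-x\|<7r$. Then no ball covering the outer shell is heavy. In either case, one of the shells has $\lambda$-measure at most $C\eps^d$.

The sphere $\Sigma_t=\partial B(x,t)$ has dimension $d-1<d$. Morrey's inequality on this sphere gives, for almost every $t\le9r$,
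\[
\Big(\max_{\Sigma_t}m-\min_{\Sigma_t}m\Big)^d\le Ct\int_{\Sigma_t}\|\nabla m\|^d ,
\]
where the integral is with respect to surface measure. Averaging over the radii of the shell, we find a sphere $\Sigma=\Sigma_t$, $2r\le t\le9r$, on which $m$ oscillates by at most $C\eps$.

\emph{Step 4: from the sphere to the ball.}
Suppose that $m(y)>\max_\Sigma m+2\eps$ for some $y\in B$. Take the lowest level $\min m+j\eps$ that is at least $\max_\Sigma m$. The hill $G$ of $Q'$ at this level that contains $y$ is marked. It is connected and misses $\Sigma$, so it lies inside $\Sigma$. Its two points $u,v\in P_1$ therefore belong to $B(x,10r)$, and
\[
\dist(u,B)\le\|u-y\|\le\operatorname{diam}G=\|u-v\|.
\]
This contradicts the assumption that $B$ is not crowded. The same argument for pits shows that $m\ge\min_\Sigma m-2\eps$ on $B$. Hence $m$ oscillates by at most $C_1\eps$ on $B$, where $C_1$ depends only on $d$.

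If all increments of the packing exceed $C_1\eps$, then all its balls are crowded. By Lemma~\ref{crowd}, it has at most $C(|P_1|+|P_2|)$ pairs. This proves \eqref{k3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $p\ge d$ and $K_p=\sup_\eps\eps N(\eps)^{1/p}$. By \eqref{V} and Lemma~\ref{pack}(a),
\begin{equation}\label{up}
\sup_\mu b_{n,k}(\mu)\le\Big(\frac{5^dp}{p-q}\Big)^{1/q}K_p\,(k/n)^{1/p}.
\end{equation}
If $K_p<\infty$, then \eqref{eb} shows that $m$ admits the exponent $p$, uniformly in $\mu$, with $k_n=\lceil n^{2/(p+2)}\rceil$. The converse is Lemma~\ref{pack}(c). Since $\sum_ll^{-p}<\infty$, Lemma~\ref{key} now gives the equivalences in (a) and (b). It also shows that $K_d$ is comparable to the right side of \eqref{equiv}.

By \eqref{up}, the left side of \eqref{equiv} is at most a multiple of $K_d$. For the reverse bound, let $J$ be an integer with $1\le J\le N(\eps)$. If $J\ge6$, apply Lemma~\ref{pack}(b) with $\delta=k=1$ and $n=\lfloor J/6\rfloor$. It shows that the left side is at least $(J/12)^{1/d}\eps/48$. If $J<6$, split the mass equally between the two points of a pair with increment above $\eps$, or between small neighborhoods of them. Then $b_{1,1}\ge\eps/2$. This proves \eqref{equiv}.

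For (c), Lemma~\ref{pack}(c) gives $N(\eps)=O(\eps^{-p'})$ for some $1<p'<d$. By \eqref{V}, the first inequality in \eqref{vit} improves to $M\eta^{p'}=O(1)$. Thus $M\eta^d\to0$ as $\eta\to0$. Every mollification of $m$ has zero gradient, so $m$ is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{null}}

\begin{proof}
Write $x=(u,v)$ with $u=x_S$. The implication (c)$\Rightarrow$(a) follows from \eqref{transfer} and \eqref{eb}.

Assume (a). Then $N(\eps)=O(\eps^{-d})$ by Lemma~\ref{pack}(c). Suppose that $|\widehat m(u)-\widehat m(u')|>\eps$, and put $r=\|u-u'\|$. The pairs $((u,v),(u',v))$ with $v=(3rj,0,\dots,0)$, $0\le j\le1/(3r)$, form a packing. Hence $r\ge1/(3N(\eps))$, so $\widehat m$ is continuous. Now \eqref{k2} gives (b).

Assume (b), and let $\lambda(dx)=\|\nabla m(x)\|^d\,dx$ on $Q$. Take $x=(u,v)$ and $z=(u',v')$ in $Q$ with $r=\|u-u'\|>0$. For $j\ge0$ put $u_j=u'+2^{-j}(u-u')$, $\tau_j=2^{-j-1}$, and
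\[
D_j=B(u_j,\tau_jr)\cap[0,1]^{d'},\qquad E_j=B(v,\sqrt{\tau_j}\,r)\cap[0,1]^{d-d'} .
\]
Then $u_j,u_{j+1}\in D_j\subset B(u,(1-\tau_j)r)$. Since $(1-\tau_j)^2+\tau_j\le1$, we have $D_j\times E_j\subset B(x,r)$. Both $D_j$ and $E_j$ are convex. Since $r\le\sqrt d$, each fills a fraction of its ball that is bounded below in terms of $d$. Morrey's inequality on $D_j$, in dimension $d'<d$ (see \cite[Lemmas 7.12 and 7.16]{GT}), yields
\[
|\widehat m(u_j)-\widehat m(u_{j+1})|^d\le C(\tau_jr)^{d-d'}\int_{D_j}\|\nabla\widehat m\|^d
\le C'\tau_j^{(d-d')/2}\lambda(B(x,r)).
\]
Taking $d$th roots and summing over $j$, we get
\[
|m(x)-m(z)|\le C''\lambda\big(B(x,\|x-z\|)\big)^{1/d}.
\]
If $m$ is not constant, normalizing $\lambda$ gives (c). If it is constant, any $\nu$ will do.
\end{proof}

\subsection{Proof of Theorem~\ref{tests}}

By Lemma~\ref{var}, applied to both feature vectors, all three statistics have variance at most $Ck^2/n$. Here $C$ depends only on $d$ and the bound on $|Y|$.

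\begin{proof}[Proof of Theorem~\ref{tests}(a)]
We may take $p>1$. Let $\widetilde m_n(\widehat X)$ be the average of $\widehat m$ over the $k$ neighbors of $\widehat X$, and let $w$ and $R_j$ refer to the selected features. Apply \eqref{V} and Lemma~\ref{pack}(a) with $q=1$, first with $k$ and then with $2k$ neighbors. This gives
\begin{equation}\label{red}
\EXP|\widetilde m_n(\widehat X)-\widehat m(\widehat X)|=O\big((k/n)^{1/p}\big),\qquad\EXP\,w(\widehat X,R_k)\to0 .
\end{equation}

In classification, choose $\delta>0$ with $\PROB\{|\widehat m(\widehat X)|\le1-4\delta\}>0$. By \eqref{red}, for large $n$, with probability bounded away from zero, all $k$ neighbors satisfy $|\widehat m|\le1-2\delta$. On this event, given the selected features, $\widehat m_n(\widehat X)$ takes each of the values $1$ and $-1$ with probability at least $\delta^k$. The identity $\EXP|W|-|\EXP W|=2\min\{\EXP W^+,\EXP W^-\}$ gives
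\[
\EXP|\widehat m_n(\widehat X)|\ge\EXP|\widetilde m_n(\widehat X)|+c\delta^k
\]
for some $c>0$. Also $\EXP[Y\sgn m_n(X)]\le\EXP|m(X)|$. Under the null hypothesis, for large $n$,
\[
\EXP T_n^{\rm cl}\le O\big((k/n)^{1/p}\big)-c\delta^k\le-c\delta^k/2,
\]
because $\delta^k=n^{-o(1)}$.

In regression,
\[
\EXP T_n^\circ=\EXP[m(X)^2]-\EXP[(m_n(X)-m(X))^2]-\EXP[\widehat m_n(\widehat X)^2].
\]
With $\sigma^2(u)=\Var(Y\mid\widehat X=u)$, the last expectation equals
\[
\EXP[\widetilde m_n(\widehat X)^2]+\frac1{k^2}\sum_{j=1}^k\EXP\,\sigma^2(\widehat X_{(n,j)}(\widehat X)).
\]
The $k$-NN estimate is $L_2$ consistent for every square integrable response when $k\to\infty$ and $k/n\to0$ \cite[Theorem 6.1]{GKKW}. Applied to the response $\sigma^2(\widehat X)$, this shows that the second term is $(L^*(S)+o(1))/k$. Under the null hypothesis, \eqref{red} now gives $\EXP T_n^\circ\le-c/k$ for large $n$.

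In both cases Chebyshev's inequality bounds the rejection probability by $n^{-1+o(1)}$. Under the regression alternative, the same consistency theorem gives $\EXP T_n^\circ\to L^*(S)-L^*>0$, while the variance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tests}(b)]
We first find a function whose inner product with its own local average exceeds its squared norm. Put $a=\pi/8$. Let $r(u)$ be the radius of the disc centered at $(u,v)$ that meets the strip $[0,1]\times\R$ in area $a$. The function $r$ is continuous on $[0,1]$, and $r(u)<1/2$ for $0<u<1$. The average of a function $g$ of the first coordinate over this part of the disc is
\[
(Kg)(u)=\int_0^1K(u,s)g(s)\,ds,\qquad K(u,s)=\frac2a\sqrt{\big(r(u)^2-(u-s)^2\big)^+}.
\]
We have $K1=1$. However, the continuous function $\psi(s)=\int_0^1K(u,s)\,du$ satisfies
\[
\psi(0)<\frac2a\int_0^{1/2}\sqrt{1/4-u^2}\,du=1 .
\]
Choose a smooth nonzero $\varphi\le0$ supported where $\psi<1$. For small $t>0$, the function $g=1+t\varphi$ takes values in $[0,1]$, and
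\[
\kappa:=\int_0^1g\,(Kg-g)=t\int_0^1\varphi\,(\psi-1)+O(t^2)>0 .
\]
Set $\widehat m=g$, extended continuously by constants outside $[0,1]$. It satisfies \eqref{ML} in dimension one for the uniform distribution. Let $Y$ be $g(X^{(1)})$ plus an independent random sign.

Choose probabilities $p_j>0$ with sum one and $\sum_{i>j}p_i\le\kappa p_j/4$; a geometric sequence will do. With probability $p_j$, let $X^{(2)}$ be uniform on an interval $I_j$ of length $ap_jn_j/\lfloor\log n_j\rfloor$. The intervals are laid end to end, and $n_1<n_2<\cdots$ will be chosen in turn.

If a ball $D$ centered at $x$ has $\mu(D)=k/n$, then
\begin{equation}\label{ball}
\Big|\EXP m_n(x)-\frac nk\int_Dm\,d\mu\Big|\le k^{-1/2}.
\end{equation}
Indeed, the number $J$ of sample points in $D$ is binomial with mean $k$. These points and the $k$ neighbors of $x$ form nested sets, so the left side is at most $\EXP|J-k|/k$.

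Fix $n_1,\dots,n_{j-1}$ and let $n=n_j\to\infty$. We split $\int m\,(\EXP m_n-m)\,d\mu$ over the blocks $[0,1]\times I_i$. The following estimates are uniform in the later choices.
\begin{itemize}
\item On the blocks $i<j$, the radius of $D$ tends to zero uniformly. By \eqref{ball}, these blocks contribute $o(1)$.
\item On block $j$ the density is $k/(an)$. At distance at least $1/2$ from the ends of $I_j$, the average in \eqref{ball} is $(Kg)(x^{(1)})$. Since the length of $I_j$ tends to infinity, this block contributes $\kappa p_j+o(1)$.
\item The blocks $i>j$ contribute at least $-\kappa p_j/4$.
\end{itemize}
Finally, $\EXP[\widehat m_n(\widehat X)^2]$ does not depend on the law of $X^{(2)}$ and tends to $\int_0^1g^2$. We can therefore choose $n_j$ so large that
\[
\EXP T_{n_j}^{\rm reg}\ge\frac{\kappa p_j}2,\qquad a_{n_j}\le\frac{\kappa p_j}4,\qquad\Var T_{n_j}^{\rm reg}\le\frac1j\Big(\frac{\kappa p_j}4\Big)^2 .
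\]
By Chebyshev's inequality, $\PROB\{T_{n_j}^{\rm reg}>a_{n_j}\}\ge1-1/j$.
\end{proof}

\end{document}
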